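# Tree-Size Lower Bounds and a Nonlinear Relaxation for Untimed Communication Deviations in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Farina and Sandholm (2024) showed that the linear deviations of a player with $d$ sequences are the strategies of an *untimed communication* (UTC) decision problem of size $O(d^2)$. That problem is a DAG, whereas its timed counterpart is a tree. We ask whether a small tree can replace the DAG. First, we construct games in which every set of linear deviations described by a tree of size $d^{o(\log d/\log\log d)}$ has an exact equilibrium from which a UTC deviation gains $1/4$, with payoffs in $[0,1]$. Second, we show that the worst-case size of a tree of linear deviations that defines exactly the linear correlated equilibria is $d^{\Theta(\log d)}$. Finally, we show that linearity is essential to these lower bounds. In every decision problem, some polynomial-size tree of possibly nonlinear deviations contains all the linear ones.

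## 1 Introduction

A notion of correlated equilibrium is specified by the deviations that it guards against. In extensive-form games, these are often the strategies of an auxiliary decision problem, in which a deviator talks to a mediator while playing. For external, trigger and communication deviations, the auxiliary problem is a tree of polynomial size. Any regret minimizer for trees therefore applies to it. The same property lets one write the deviator as an ordinary perfect-recall player in a small augmented game (Zhang and Sandholm, 2022).

Linear deviations (Gordon et al., 2008; Farina and Pipis, 2023) nearly fit this pattern. Zhang, Farina and Sandholm (2024), henceforth ZFS, proved that they arise when the deviator may query the mediator at any time. Queries and actions can then be interleaved in many orders, and the auxiliary problem becomes a DAG. ZFS note that unfolding this DAG can produce an exponentially large tree.

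That observation leaves room for a much better representation. A different protocol might generate the same deviations. Alternatively, a small subset of the deviations might already define the same equilibria, as internal deviations do in normal form. We make two main contributions.

The first rules out both possibilities, even approximately.

**Theorem** (Informal). *There are two-player games, with payoffs in $[0,1]$ and $d$ sequences for the deviating player, in which every tree of linear deviations of size $d^{o(\log d/\log\log d)}$ has an exact equilibrium from which a UTC deviation gains $1/4$. To define exactly the linear correlated equilibria with a tree of linear deviations, size $d^{\Theta(\log d)}$ is sufficient and, in the worst case, necessary.*

The tree need not resemble the game, and it may be mapped to linear deviations by any affine map. To our knowledge, no superpolynomial lower bound was known even for representing all linear deviations exactly. The bounds are unconditional. They concern representation size and do not bound running time.

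The second contribution shows that a larger set of deviations can have a smaller tree.

**Theorem** (Informal). *Every tree-form decision problem has a polynomial-size tree of deviations, not necessarily linear, that contains every linear deviation.*

So polynomial-size trees can define a *refinement* of linear correlated equilibrium, but in general only by using nonlinear deviations. Appendix A discusses earlier work.

## 2 Preliminaries

Our notation follows ZFS. Logarithms are in base 2, and every node of a tree counts as its own ancestor.

### 2.1 Decision Problems and UTC Deviations

A *tree-form decision problem* alternates between observation points, or *sequences*, $\sigma\in\Sigma$ and decision points. Its root $\varnothing$ is a sequence, and $d=|\Sigma|$. A pure strategy is a vector $x\in\mathcal X\subseteq\{0,1\}^\Sigma$, with $x(\sigma)=1$ if it *plays to* $\sigma$, that is, takes every action on the path to $\sigma$. A *deviation* is a function $\phi:\mathcal X\to\operatorname{co}\mathcal X$. The linear deviations form the set $\Phi_{\rm Lin}$, and each extends linearly to $\operatorname{co}\mathcal X$.

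In the UTC decision problem, a mediator holds $x$ and keeps a current sequence $\tilde\sigma$, initially $\varnothing$. At each decision point of the game, the deviator may make any number of queries before acting. A query names a decision point $\tilde\jmath$ immediately after $\tilde\sigma$. The mediator reveals the action $a$ that $x$ takes there and moves to $\tilde\jmath a$. The states are pairs (game node, mediator node), and they form a DAG with $O(d^2)$ nodes and edges. The definition also makes sense when the mediator and the game use different decision problems.

**Theorem 2.1** (ZFS, Section 4). *The linear deviations are exactly the mixtures of pure UTC strategies. A pure UTC strategy maps $\mathcal X$ to $\mathcal X$ by $x\mapsto\mathbf Ax$, where $\mathbf A(\sigma,\tilde\sigma)\in\{0,1\}$ indicates whether the strategy plays to state $(\sigma,\tilde\sigma)$. In particular, every linear deviation has a nonnegative matrix.*

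Given a correlated profile $\pi$, the *gain* of a deviation $\phi$ of player 1 is $\mathbb E_\pi[u_1(\phi(x_1),x_2)-u_1(x_1,x_2)]$. Player 2 has payoff zero in all our games. We therefore call $\pi$ a *$\Psi$-equilibrium* if no $\phi\in\Psi$ has positive gain. The $\Phi_{\rm Lin}$-equilibria are the *linear correlated equilibria*.

### 2.2 Formulas

A *formula* is a full binary tree whose nodes are called *gates*. Each gate $g$ defines a polytope $P_g$. A leaf is labeled with a point. An internal gate takes either the Minkowski sum of its children's polytopes or the convex hull of their union. The *size* of the formula is its number of leaves.

A *selection* contains the root, both children of each selected sum gate, and one child of each selected hull gate. Its *value* is the sum of its leaves. The polytope of the root is the convex hull of these values.

Sum gates correspond to observation points and hull gates to decision points. Thus an affine image of a strategy polytope with $N$ sequences has a formula of size $N$, with one leaf per sequence. Conversely, a formula of size $N$ gives a decision problem with $O(N)$ sequences.

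**Lemma 2.2.** *If $P\subseteq\mathbb R^k_{\ge0}$ has a formula of size $N\ge2$, then it has a formula of depth $O(\log N)$ with nonnegative leaves.*

*Proof.* We use the balancing argument of Brent (1974). Choose a gate $g$ with between $N/3$ and $2N/3$ leaves. Sums distribute over hulls, so $P=\operatorname{co}((P_g+P')\cup P'')$. Here $P'$ is the sum of the siblings at the sum gates above $g$, and $P''$ is the possibly empty hull of the selections that avoid $g$. Both have formulas on the leaves outside $g$. Recursing gives the depth bound.

Now work from the root down. The children of a nonnegative hull gate are nonnegative. At a nonnegative sum $P_1+P_2$, let $v$ be the coordinatewise minimum over $P_1$, and replace the children by the nonnegative polytopes $P_1-v$ and $P_2+v$. Translating a subformula only requires relabeling leaves. ∎

## 3 Tree-Form Deviation Sets

**Definition 3.1.** A set $\Psi$ of deviations has *tree size* at most $N$ if it is an affine image of $\operatorname{co}\mathcal Y$ for some tree-form decision problem $\mathcal Y$ with at most $N$ sequences.

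This covers every mediator protocol, randomized or not, in which the deviator has perfect recall and $N$ sequences. It also covers combinations of protocols, since the convex hull of $k$ such sets has tree size $O(kN)$.

| Deviations | Worst-case tree size |
|---|---|
| External | $O(d)$ |
| Trigger | $O(d^2)$ |
| Timed communication | $O(d^2)$ |
| Linear / UTC | $d^{\Theta(\log d)}$ (**this paper**) |
| A superset of the linear deviations | $d^{O(1)}$ (**this paper**) |

**Theorem 3.2.** *There is a constant $c>0$ such that, for infinitely many $d$, some two-player perfect-recall game has the following properties. It has $O(d^2)$ nodes, payoffs in $[0,1]$, and $d$ sequences for player 1. For every $\Psi\subseteq\Phi_{\rm Lin}$ of tree size at most $d^{c\log d/\log\log d}$, it has a $\Psi$-equilibrium from which a UTC deviation gains $1/4$.*

**Theorem 3.3.** *The statement of Theorem 3.2 also holds, for another family of games, with tree size at most $d^{c\log d}$ and gain at least $1/d$.*

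**Theorem 3.4.** *In every tree-form decision problem, $\Phi_{\rm Lin}$ has tree size $d^{O(\log d)}$.*

**Theorem 3.5.** *In every tree-form decision problem, some set $\Psi$ with $\Phi_{\rm Lin}\subseteq\Psi\subseteq(\operatorname{co}\mathcal X)^{\mathcal X}$ has tree size $d^{O(1)}$.*

The lower bounds are proved in Sections 4 and 5 and Appendix B. Theorem 3.5 is proved in Section 6. Theorem 3.4 follows by standard depth reduction, given in Appendix C.

## 4 From Games to Packing Formulas

Fix a decision problem $\mathcal U$ for the mediator and a decision problem $\mathcal T$ for the game. Two distinct terminal sequences are *exclusive* if their last common ancestor is a decision point, and *compatible* otherwise. A pure strategy plays to at most one member of a pairwise exclusive set. For any pairwise compatible set, some pure strategy plays to all its members.

A *cell* is a pair $(z,\tilde z)$ consisting of a terminal sequence of $\mathcal T$, its *row*, and one of $\mathcal U$, its *column*. Let $\mathcal E$ be the set of cells.

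- A *clique* is a set of cells whose distinct rows are pairwise exclusive and whose distinct columns are pairwise compatible.
- A distribution $w$ on $\mathcal E$ is *realizable* if one pure UTC strategy reaches each $(z,\tilde z)$ in its support whenever the mediator plays to $\tilde z$ and the observations lead toward $z$.
- A *packing formula* has nonnegative leaves in $\mathbb R\times\mathbb R^{\mathcal E}$, and every point $(\lambda,m)$ of its polytope satisfies $m(C):=\sum_{e\in C}m(e)\le\lambda$ for every clique $C$.

A deviation can break an equilibrium by acting only rarely, or only after favorable recommendations. The following reduction accounts for both. The coordinate $\lambda$ measures how often the player deviates, and decoy copies of $\mathcal U$ make early queries nearly useless.

**Lemma 4.1.** *Let $\delta,\theta\in(0,1)$. There is a two-player game with payoffs in $[0,1]$ and $O(d^2)$ nodes, where player 1's number of sequences $d$ is polynomial in $1/\delta$ and the sizes of $\mathcal U$ and $\mathcal T$, and there is a linear map $(\lambda,m):\Phi_{\rm Lin}\to\mathbb R_{\ge0}\times\mathbb R^{\mathcal E}_{\ge0}$, such that:*

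1. *$m(C)\le\lambda$ for every clique $C$ and every linear deviation.*
2. *For every realizable $w$, there is a correlated profile from which some UTC deviation gains $1-\theta$, and every $\phi\in\Phi_{\rm Lin}$ gains at most $\langle w,m(\phi)\rangle-(\theta-3\delta)\lambda(\phi)$.*

*Proof.* **The game.** Form $\mathcal U^+$ and $\mathcal T^+$ by adding, after each terminal sequence, the choice of a *digit* $a\in[Q]$, where $Q=\lceil|\mathcal E|/\delta\rceil$. Let $n_0$ be the number of sequences of $\mathcal U^+$, and let $R=\lceil n_0/\delta\rceil$.

Player 1 first chooses *stay* or *enter*, and then observes an index $r\in[R]$. After staying, it faces the $r$th copy of $\mathcal U^+$. After entering, it faces the $r$th copy of $\mathcal T^+$.

Beforehand, player 2 secretly chooses a terminal sequence $(r,z,a)$ below *enter*. Observations on the path to that sequence follow the path, and all other observations are uniformly random. Player 1 receives $\theta$ for staying, $1$ for ending at $(r,z,a)$, and $0$ otherwise.

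**The map.** Choose $y^0\in\operatorname{co}\mathcal U^+$ with all coordinates at least $1/n_0$, by averaging one pure strategy for each sequence. Let $x^0$ stay and use $y^0$ in every copy. For $y\in\operatorname{co}\mathcal U^+$, let $x[r,y]$ be $x^0$ with copy $r$ changed to $y$.

For uniform $r$, the vector $\mathbb E_r\,x[r,y]$ lies coordinatewise between $(1-\delta)x^0$ and $(1+\delta)x^0$. Let $\phi$ have nonnegative matrix $\mathbf A$, and put $\lambda_0=\phi(x^0)(\text{enter})$. Then, for every $y$,
$$(1-\delta)\lambda_0\le\mathbb E_r\,\phi(x[r,y])(\text{enter})\le(1+\delta)\lambda_0.\tag{1}$$

For each column $\tilde z$, fix a pure strategy of $\mathcal U^+$ that plays to $\tilde z$. Let $y_{\tilde z,a}$ be that strategy with its digit at $\tilde z$ set to $a$, and let $y_{\tilde z}=\mathbb E_a\,y_{\tilde z,a}$ for uniform $a$. Define
$$\lambda=(1+\delta)^2\lambda_0,\qquad m(z,\tilde z)=\mathbb E_{r,a}\,\phi(x[r,y_{\tilde z,a}])(r,z,a).$$
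These quantities are nonnegative and linear in $\phi$.

**Part 1.** The vector $x[r,y_{\tilde z,a}]$ exceeds $x[r,y_{\tilde z}]$ only at $(r,\tilde z,a)$, and by at most 1. The probabilities of the $Q$ digits after $(r,z)$ sum to at most the probability of entering. Hence (1) gives
$$m(z,\tilde z)\le\mathbb E_{r,a}\,\mathbf A((r,z,a),(r,\tilde z,a))+(1+\delta)\lambda_0/Q.$$
Given a clique $C$, let $y_a$ play to all its columns and choose digit $a$ at each. The rows of $C$ are exclusive, so
$$\sum_{(z,\tilde z)\in C}\mathbf A((r,z,a),(r,\tilde z,a))\le\sum_{\text{rows }z\text{ of }C}\phi(x[r,y_a])(r,z,a)\le\phi(x[r,y_a])(\text{enter}).$$
Averaging and using (1), we obtain $m(C)\le(1+\delta)(1+|C|/Q)\lambda_0\le\lambda$.

**Part 2.** Draw $(z,\tilde z)\sim w$, and draw $r,a$ uniformly. Recommend $(r,z,a)$ to player 2. Recommend to player 1 a random pure strategy with mean $x[r,y_{\tilde z,a}]$. Obedience pays $\theta$.

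The gain of $\phi$ is $\langle w,m\rangle$ minus $\theta$ times its probability of entering. By (1), that probability is at least $(1-\delta)\lambda_0\ge(1-3\delta)\lambda$, which gives the upper bound.

Finally, a UTC deviator can enter without querying and observe $r$. It then queries the first decision point, hears *stay*, and runs the strategy realizing $w$ against copy $r$. It arrives at $(z,\tilde z)$, queries the digit and copies it. This pays 1. ∎

## 5 Two Examples

Both examples use the *ladder*, a decision problem made of consecutive steps. At step $t$, the player either ends at $\mathsf{stop}_t$ or continues. After continuing, it observes either step $t+1$, if there is one, or a side branch whose single action ends at $\mathsf{side}_t$.

In the order $\mathsf{stop}_1,\mathsf{side}_1,\mathsf{stop}_2,\mathsf{side}_2,\dots$, each stop is exclusive with everything after it, and each side is compatible with everything after it. Given $W$, we divide the steps into blocks $I_i=\{iW+1,\dots,(i+1)W\}$ for $i\ge0$.

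### 5.1 Constant Gain

Let $K$ be a large even integer, $W=2^K$ and $L=\lfloor K/\log K\rfloor$. Let $\mathcal U$ be the ladder with $LW+1$ steps.

The problem $\mathcal T$ is built on the complete $K$-ary tree of height $L$. At an internal node $v$, the player either ends at $\mathsf{stop}_v$ or continues and observes $k\in[K]$. It then either ends at $\mathsf{exit}_{vk}$ or descends to the child $vk$. Descending to a bottom node $u$ ends at $\mathsf{end}_u$.

An *instance* assigns to each internal node $v$, of depth $|v|$, a step $t_v\in I_{|v|}$ and a set $D_v\subset[K]$ of size $K/2$. The root is *live*, and a child $vk$ is live if $v$ is live and $k\notin D_v$. Define the cells
$$s_v=(\mathsf{stop}_v,\mathsf{stop}_{t_v}),\qquad f_{vk}(t)=(\mathsf{exit}_{vk},\mathsf{side}_t)\ \ (t\in I_{|v|}),\qquad e_u=(\mathsf{end}_u,\mathsf{side}_{LW+1}).$$
For any bottom node $u$ at or below $vk$, the following sets are cliques:
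$$\{s_v\}\cup\{f_{vk}(t):t<t_v\},\qquad\{e_u\}\cup\{f_{vk}(t):t\in I_{|v|}\}.\tag{2}$$

The instance defines a distribution $w$. Choose uniformly a live bottom node $u$, one of its $L$ internal ancestors $v$, and an index $k\in D_v$. Then output $s_v$, $f_{vk}(t_v)$ or $e_u$, each with probability $1/3$.

This distribution is realizable. At a live node $v$, the deviator queries the ladder through step $t_v$ and stops if the mediator stops. On observing $k\in D_v$, it queries $\mathsf{side}_{t_v}$ and exits. Otherwise it descends. Before the last descent, it queries through to $\mathsf{side}_{LW+1}$.

**Proposition 5.1.** *There is $c_0>0$ such that, for all large even $K$ and every packing formula of depth at most $c_0KL$, some instance satisfies $\langle w,m\rangle\le0.7\lambda$ throughout the formula's polytope.*

Informally, the DAG forgets $t_v$ once the mediator has advanced beyond it, but a tree cannot forget. To separate the subproblems below $v$, a tree must first fix much of $t_v$ or much of $D_v$. Either costs $\Omega(K)$ bits, and the cost recurs at most of the $L$ levels. The proof is in Appendix B.

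*Proof of Theorem 3.2.* Apply Lemma 4.1 with $\delta=1/100$ and $\theta=3/4$. Since $K^L\le2^K$, we have $d=2^{\Theta(K)}$ and $KL=\Theta(\log^2d/\log\log d)$. For small enough $c$, Lemma 2.2 gives a packing formula of depth at most $c_0KL$ for the image of $\Psi$ under $(\lambda,m)$. Take $w$ from Proposition 5.1. From the resulting profile, every $\phi\in\Psi$ gains at most $(0.7-0.72)\lambda\le0$, while a UTC deviation gains $1/4$. ∎

### 5.2 The Tight Exponent

Let $n$ be large and $W=n^4$. Let both $\mathcal U$ and $\mathcal T$ be ladders with $(n+2)W$ steps. An instance is a choice of $t_i\in I_i$ for $0\le i\le n+1$. Let $w$ be uniform on the cells $e_0,\dots,e_n$, where
$$e_i=(\mathsf{stop}_{t_i},\mathsf{stop}_{t_{i+1}})\ \text{ for even }i,\qquad e_i=(\mathsf{side}_{t_{i+1}-1},\mathsf{side}_{t_i})\ \text{ for odd }i.$$

This distribution is realizable. For even $i$, at game step $t_i$, the deviator queries through step $t_{i+1}$ and stops if the mediator stops. At other steps it continues without querying. For odd $i$, on the side branch of game step $t_{i+1}-1$, it queries $\mathsf{side}_{t_i}$.

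For $1\le i\le n$ and $t\in I_i$, let $f_i(t)$ be $e_i$ with $t_i$ replaced by $t$. For either parity of $i$, the following sets are cliques:
$$\{f_i(t):t\in I_i\},\qquad\{e_{i-1}\}\cup\{f_i(t):t<t_i\}.\tag{3}$$

**Proposition 5.2.** *For all large $n$ and every packing formula of depth at most $\frac14\log^2n$, some instance satisfies $\langle w,m\rangle\le(1-\frac1{8n})\lambda$ throughout the formula's polytope.*

*Proof of Theorem 3.3.* Apply Lemma 4.1 with $\delta=\frac1{48n}$ and $\theta=1-\frac1{16n}$. Then $d=n^{\Theta(1)}$ and $\theta-3\delta=1-\frac1{8n}$. For small enough $c$, Lemma 2.2 and Proposition 5.2 give a $\Psi$-equilibrium as before. A UTC deviation gains $\frac1{16n}\ge1/d$. ∎

## 6 A Polynomial-Size Tree of Nonlinear Deviations

In this section, we prove Theorem 3.5. The new freedom is that the deviator may learn whether the recommendation plays to a given node, and then use a different linear map in each case.

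**Expressions.** An *expression* $P$ is a full binary tree that describes a set of $0/1$ vectors indexed by its $|P|$ leaves. A leaf describes $\{1\}$. An internal node forms either $P_1\times P_2$ or
$$P_1\oplus P_2:=(P_1\times\{0\})\cup(\{0\}\times P_2).$$
The terminal coordinates of $\mathcal X$ linearly determine the others, and they form an expression with at most $d$ leaves. If $|P|\ge2$, then $P$ has a *centroid*: a node with between one third and two thirds of the leaves below it.

For a node $v$, let $P_v$ be its subexpression, and let $\rho_v(x)$ indicate that $x$ is nonzero below $v$. The function $\rho_v$ is linear on $P$. Ignoring coordinates that are identically zero:

- The set $\{\rho_v=1\}$ equals $P^v\times P_v$, where $P^v$ is the product of the siblings at the $\times$ nodes above $v$.
- The set $\{\rho_v=0\}$ is empty or is an expression $P^{\neg v}$. To obtain it, delete the branch containing $v$ at the lowest $\oplus$ node above $v$.

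Both $P^v$ and $P^{\neg v}$ use only leaves outside $P_v$. An empty product is a point with no coordinates. Below, we omit empty cases and output factors with no coordinates.

**Pure maps.** A *pure map* is an affine map from one expression's set of vectors into another's.

**Lemma 6.1.** *Let $\phi:V\times V'\to T$ be pure. Each function $\rho_v\circ\phi$ depends on at most one of the two factors. If it is a nonconstant function of $V$, then $\rho_{v'}\circ\phi$ depends only on $V$ for every ancestor or descendant $v'$ of $v$.*

*Proof.* An affine function on $V\times V'$ has the form $h(x)+h'(x')$. If both terms vary, it takes at least three values, so it is not an indicator. For the second claim, two nonconstant indicators on different factors take all four pairs of values. This is impossible, because a descendant's indicator is at most its ancestor's. ∎

A *cover* of a class of maps $U\to T$ is a formula whose polytope contains the class and lies in $(\operatorname{co}T)^U$. Ignoring an input factor or enlarging the output set costs nothing. Cover sizes add under the following operations.

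- To cover a union of classes, take the hull of their covers.
- If the outputs lie in a product, take the sum of covers of the two components.
- If the input set is partitioned in two, cover the restrictions to each part, extend them by zero, and take the sum.

Only the last operation introduces nonlinear maps.

*Proof of Theorem 3.5.* We cover two kinds of classes.

- $\mathcal A(U,T)$ consists of all pure maps $U\to T$. Its weight is $|U||T|$.
- $\mathcal B(V,V',T,b)$ consists of the pure maps $V\times V'\to T$ whose coordinates below node $b$ depend only on $V$. It has two weights, $\alpha=|V||T|$ and $\beta=(|V|+|V'|)(|T|-|T_b|)$.

Let $F(n)$ and $G(n)$ be the largest cover sizes needed for these two kinds when all weights are at most $n$. Both are zero for $n<1$.

*Step 1: classes $\mathcal A$.* If $|U|=1$ or $|T|=1$, all maps are constant, and size $|T|$ suffices. Otherwise choose centroids $u$ of $U$ and $v$ of $T$, and partition the inputs by $\rho_u$. One part gives the class $\mathcal A(U^{\neg u},T)$.

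The other part is a product $U_1\times U_2$ with $|U_i|\le\frac23|U|$. If $\rho_v\circ\phi$ is constant there, the outputs lie in $T^{\neg v}$ or in $T^v\times T_v$. This gives three classes $\mathcal A$. If it is not constant, Lemma 6.1 places the restriction in $\mathcal B(U_i,U_{3-i},T,v)$ for $i=1$ or $i=2$. All resulting weights are at most $2n/3$, so
$$F(n)\le n+4F(2n/3)+2G(2n/3).\tag{4}$$

*Step 2: the constant case for $\mathcal B$.* The maps for which $\rho_b\circ\phi$ is constant can be covered using $\mathcal A(V\times V',T^{\neg b})$, $\mathcal A(V\times V',T^b)$ and $\mathcal A(V,T_b)$. These have weights at most $\beta$, $\beta$ and $\alpha$, so the cost is at most $3F(n)$. If $|V|=1$, this covers the whole class.

*Step 3: reducing $\alpha$.* If $|V|\ge2$, partition the inputs by $\rho_u$ for a centroid $u$ of $V$. One part gives $\mathcal B(V^{\neg u},V',T,b)$. On the other part, $V$ becomes $V_1\times V_2$ with $|V_i|\le\frac23|V|$. There, either Step 2 applies, or Lemma 6.1 places the restriction in some $\mathcal B(V_i,V_{3-i}\times V',T,b)$.

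At cost $3F(n)$, we are left with at most three classes $\mathcal B$. In each, $\alpha$ has been multiplied by at most $2/3$ and $\beta$ has not grown.

*Step 4: reducing $\beta$.* If $b$ is the root, then $\beta=0$ already. Otherwise put $q=|T|-|T_b|$. Let $v$ be the last node on the path to $b$ with $|T|-|T_v|\le q/2$, and let $v'$ be the next node. Then $|T_{v'}|-|T_b|<q/2$.

After paying for Step 2, we may assume that $\rho_b\circ\phi$ is a nonconstant function of $V$. Each of $\rho_v\circ\phi$ and $\rho_{v'}\circ\phi$ is then identically 1 or a nonconstant function of $V$.

- Suppose $\rho_{v'}\circ\phi\equiv1$. The output splits into components in $\mathcal A(V\times V',T^{v'})$ and $\mathcal B(V,V',T_{v'},b)$.
- Suppose $\rho_{v'}\circ\phi$ is nonconstant. We claim that $\phi\in\mathcal B(V,V',T,v)$. If $\rho_v\circ\phi$ is nonconstant, this is Lemma 6.1. If it is identically 1, then $v$ is a $\oplus$ node whose children have complementary indicators, and Lemma 6.1 applies to both children.

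At cost $4F(n)$, we are left with at most two classes $\mathcal B$. In each, $\beta$ has at least halved and $\alpha$ has not grown. Applying Step 3 and then Step 4 gives
$$G(n)\le15F(n)+6G(2n/3).\tag{5}$$

Since $(2/3)^{10}<1/57$, induction on (4) and (5) gives $F(n)\le4n^{10}$ and $G(n)\le72n^{10}$. By Theorem 2.1, $\Phi_{\rm Lin}$ is the convex hull of the pure maps $\mathcal X\to\mathcal X$. It therefore has a cover of size at most $F(d^2)=O(d^{20})$. ∎

We have not optimized the exponent. Learning over a nonlinear set such as this one calls for the expected fixed points of Zhang, Anagnostides, Farina and Sandholm (2024), in place of the linear fixed points used by ZFS.

## 7 Conclusion and Future Research

Removing the deviator's clock raises the worst-case tree size of its deviations from at most quadratic to $d^{\Theta(\log d)}$. For sets of linear deviations, nearly all of this increase remains if one only wants to approximate the equilibrium concept to constant accuracy. Allowing nonlinear deviations brings the size back to polynomial. We leave three questions open.

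1. For a fixed positive gain, is the exponent $\log d/\log\log d$ in Theorem 3.2 optimal?
2. What is the best exponent in Theorem 3.5? Can it approach the quadratic size of the DAG?
3. Does Theorem 3.5 hold with deviations of bounded polynomial degree?

## A Previous Representations and Lower Bounds

Zhang, Anagnostides, Farina and Sandholm (2024) extend UTC deviations to several mediators. They use trees when the strategy set is a hypercube, and DAGs in general. Recent work gives sharper linear-swap regret bounds against adversaries (Anagnostides et al., 2026) and in self-play (Pollatos and Marchesi, 2026). Those results concern regret and do not bound tree size.

Quasipolynomial gaps between monotone formulas and circuits are classical (Shamir and Snir, 1980; Karchmer and Wigderson, 1990). Hrubeš and Yehudayoff (2021) bound formula size through planar projections of polytopes. Together with the parametric shortest paths of Gajjar and Radhakrishnan (2019), their method gives quasipolynomial bounds for exact representations of planar path polytopes. This is the closest precedent for Theorem 3.3. Korhonen (2021) bounds exact independent-set formulas through treedepth, and the last step of Appendix B.3 is the familiar treedepth bound for a path.

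Our setting differs in three ways. The DAG must arise from a pair of decision trees. The formula only has to detect a profitable deviation, which it may do at an arbitrarily small scale. In Theorem 3.2, it only has to do so when the available gain is constant.

Lower bounds are also known for approximating tropical *circuits* (Jukna and Seiwert, 2020) and for circuits with scalar multiplication (Hertrich and Stargalla, 2026). Circuit bounds cannot give our theorems, since the UTC DAG is itself a circuit of size $O(d^2)$.

## B Proofs of Propositions 5.1 and 5.2

### B.1 Common Tools

Fix a packing formula of depth at most $H\ge1$, put $N=2^H$, and fix $\delta\in(0,1/2)$. For a gate $g$ and a cell $e$, define
$$\gamma_g(e)=\max_{(\lambda',m')\in P_g}\big(m'(e)-\lambda'\big)+\min_{(\lambda',m')\in P_g}\lambda'\ \ge0.$$
A *scale* is a positive $\lambda$-coordinate of a leaf, so there are at most $N$ scales. A *line* is a clique of distinct cells $f(t)$ indexed by the steps $t$ of a block.

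At scale $\kappa$, call $t$ *special* for $(g,f)$ if any of the following holds:

1. $t$ is the first step of the block.
2. $\gamma_g(f(t))\in[\delta\kappa/N,\,N\kappa]$ and $\gamma_g(f(t))>(1+\delta)\max_{t'<t}\gamma_g(f(t'))$.
3. $g$ is a leaf with label $(\lambda',m')$, and $m'(f(t))>\delta\sum_{t'}m'(f(t'))$.

Successive values of type 2 grow by a factor of more than $1+\delta$, and fewer than $1/\delta$ steps have type 3. So, for fixed $g$, $f$ and $\kappa$,
$$\#\{\text{special steps}\}=O\big((H+\log(1/\delta))/\delta\big).\tag{6}$$
These definitions do not depend on a selection.

It suffices to prove each proposition for the value $(\lambda,m)$ of every selection. Single cells are cliques, so $m(e)\le\lambda$, and we may assume $\lambda>0$. The scale of the selection is the largest $\lambda$-coordinate $\kappa$ among its leaves. Thus $\kappa\le\lambda\le N\kappa$.

For a selected gate $g$, let $(\lambda_g,m_g)$ be the sum of the selected leaves below it, and define
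$$b_g(e)=\lambda_g+\max_{(\lambda',m')\in P_g}\big(m'(e)-\lambda'\big).$$
Then $b_g(e)\ge m_g(e)$. Moreover, $b_g(e)-\gamma_g(e)$ is nonnegative and independent of $e$. A *cut* is a set of selected gates containing exactly one ancestor of each selected leaf.

**Lemma B.1.** *For every cut $\Gamma$ and nonempty clique $C$, we have $\sum_{g\in\Gamma}\max_{e\in C}b_g(e)\le\lambda$.*

*Proof.* For each $g\in\Gamma$, choose a maximizing cell $e_g$ and a point $(\lambda'_g,m'_g)\in P_g$ attaining $b_g(e_g)$. The sum of these points lies in the polytope of the root. By nonnegativity,
$$\sum_g\big(m'_g(e_g)-\lambda'_g\big)\le\sum_g\big(m'_g(C)-\lambda'_g\big)\le0.$$
Now add $\sum_g\lambda_g=\lambda$. ∎

Every selected gate belongs to a cut, so $\gamma_g(e)\le b_g(e)\le N\kappa$ for all selected $g$.

In each application we declare some gates *exceptional*. A gate is *marked* if it or one of its children is exceptional. The *frontier* $M$ is the set of topmost marked gates of the selection. Together with the selected leaves that have no marked ancestor, $M$ forms a cut $\Gamma$. If the root is unmarked, then no gate of $\Gamma$ is exceptional, because each is unmarked or has an unmarked parent.

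**Lemma B.2.** *Let $f$ be a line, and let $\{e\}\cup\{f(t'):t'<t\}$ be a clique. Suppose that $g$ is exceptional whenever $t$ is special for $(g,f)$ at the selection's scale. Then*
$$\sum_{g\in M}\min\{m_g(e),m_g(f(t))\}\ge m(e)+m(f(t))-(1+3\delta)\lambda.$$

*Proof.* If the root is marked, this follows from $m(e),m(f(t))\le\lambda$. Otherwise $t$ is not special at any $g\in\Gamma$, so
$$\gamma_g(f(t))\le(1+\delta)\max_{t'<t}\gamma_g(f(t'))+\delta\lambda/N.$$
The same inequality holds for $b_g$, which differs from $\gamma_g$ by a nonnegative constant. Using $m_g\le b_g$, Lemma B.1 and $|\Gamma|\le N$, we get
$$\sum_{g\in\Gamma}\max\{m_g(e),m_g(f(t))\}\le(1+2\delta)\lambda.$$
The corresponding minima therefore sum to at least $m(e)+m(f(t))-(1+2\delta)\lambda$. Condition 3 fails at the leaves in $\Gamma\setminus M$, so those leaves contribute at most $\delta\sum_{t'}m(f(t'))\le\delta\lambda$. ∎

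### B.2 Proof of Proposition 5.1

Let $\delta=1/100$ and $H\le c_0KL$, where $c_0\le1$ will be chosen below.

**Choosing the instance.** For each gate $g$ and internal node $v$, fix an ordering of $[K]$ in which $\max_t\gamma_g(f_{vk}(t))$ is nonincreasing. Call $D_v$ *balanced* for $g$ if every prefix $J$ of this ordering satisfies
$$|J\cap D_v|-|J\setminus D_v|\le\delta K/2.$$
At a given scale, declare $g$ *exceptional for $v$* if $D_v$ is not balanced for $g$, or if $t_v$ is special for $(g,f_{vk})$ for some $k\in[K]$.

Choose all $t_v$ and $D_v$ uniformly and independently. Hoeffding's (1963) inequality for sampling without replacement gives $\Pr[|J\cap D_v|-|J|/2>s]\le e^{-2s^2/K}$ for a fixed set $J$ and $s>0$. By this and (6), a fixed gate is exceptional for $v$ with probability at most
$$Ke^{-\delta^2K/8}+O(K^3)\,2^{-K}.$$

Fix a leaf $\ell$ of the formula and a scale. The ancestors of $\ell$ and their children comprise at most $2H+1$ gates. Hence, for large $K$, the probability that $\ell$ has an ancestor marked for $v$ is at most $2^{-c_1K}$, where $c_1>0$ is an absolute constant. These events are independent for different $v$.

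We claim that some instance has the following property.

> (∗) For every scale, formula leaf $\ell$ and bottom node $u$, there are at most $\delta L$ internal ancestors $v$ of $u$ such that $\ell$ has an ancestor marked for $v$.

A union bound shows that (∗) fails with probability at most $4^HK^L2^L2^{-c_1\delta KL}$. This is less than 1 when $c_0\le c_1\delta/4$ and $K$ is large. Fix an instance satisfying (∗), and then fix any selection.

**One node.** Let $v$ be a live internal node, with frontier $M$. Write $m^{\neg v}(e_u)$ for the contribution to $m(e_u)$ from selected leaves that have no ancestor marked for $v$. We claim that
$$m(s_v)+\mathop{\mathbb E}_{k\in D_v}m(f_{vk}(t_v))+\mathop{\mathbb E}_u\,m^{\neg v}(e_u)\le(2+4\delta)\lambda,\tag{7}$$
where $u$ is a uniform live bottom node below $v$.

If the root of the formula is marked for $v$, the third term vanishes and (7) holds. Otherwise $D_v$ is balanced for every $g\in M$. Put
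$$z_g(k)=\min\Big\{m_g(s_v),\ \max_tb_g(f_{vk}(t))\Big\},\qquad Z(k)=\sum_{g\in M}z_g(k).$$
Lemma B.2, applied to the first clique in (2), gives
$$Z(k)\ge m(s_v)+m(f_{vk}(t_v))-(1+3\delta)\lambda.\tag{8}$$
Lemma B.1, applied to the second clique in (2) and the cut $\Gamma$, gives
$$Z(k)+m^{\neg v}(e_u)\le\lambda\quad\text{for every bottom node }u\text{ at or below }vk.\tag{9}$$

The function $z_g$ takes values in $[0,m_g(s_v)]$ and is nonincreasing in the ordering for $(g,v)$. Each set $\{k:z_g(k)>\tau\}$ is therefore a prefix. Integrating the balance condition over $\tau$ and summing over $g$ gives
$$\mathop{\mathbb E}_{k\in D_v}Z(k)-\mathop{\mathbb E}_{k\notin D_v}Z(k)\le\delta\sum_{g\in M}m_g(s_v)\le\delta\lambda.\tag{10}$$

Average (8) over $k\in D_v$. Average (9) over $u$, noting that the child of $v$ leading to $u$ is uniform outside $D_v$. Combining the two averages with (10) proves (7).

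**All levels.** Fix a live bottom node $u$, and let $v$ be a uniform internal ancestor of it. By (∗), each selected leaf is counted in $m^{\neg v}(e_u)$ with probability at least $1-\delta$. Thus
$$\mathbb E_v\,m^{\neg v}(e_u)\ge m(e_u)-\delta\lambda.$$
Averaging (7) over the node $v$ drawn in the definition of $w$ now yields
$$3\langle w,m\rangle\le(2+5\delta)\lambda\le2.1\lambda.\qquad∎$$

### B.3 Proof of Proposition 5.2

Let $\delta=\frac1{8n}$ and $H\le\frac14\log^2n$. At a given scale, declare $g$ *exceptional for $i\in[n]$* if $t_i$ is special for $(g,f_i)$.

**Choosing the instance.** Choose the $t_i$ uniformly and independently, and fix a leaf $\ell$ and a scale. Whether $\ell$ has an ancestor marked for $i$ depends only on $t_i$ and $t_{i+1}$. Given $t_{i+1}$, the line $f_i$ is fixed. By (6), the event then holds for $O(n\log^4n)\le n^2$ of the $n^4$ values of $t_i$.

Expose the variables in decreasing order of index. Any $j$ given indices are then all marked above $\ell$ with probability at most $n^{-2j}$. Take $j=\lceil\log(n+1)\rceil$. A union bound over leaves, scales and sets of $j$ indices gives total probability at most $4^Hn^{-j}<1$.

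We may therefore fix an instance in which, at every scale, every leaf has ancestors marked for fewer than $\log(n+1)$ indices.

**Linking the cells.** Suppose that some selection has $\langle w,m\rangle>(1-\delta)\lambda$. Put $\varepsilon_i=1-m(e_i)/\lambda\ge0$, so that $\sum_i\varepsilon_i<(n+1)\delta<1$. Let $\mu_i$ be the distribution on selected leaves given by $\mu_i(\ell)=m_\ell(e_i)/m(e_i)$. It gives the leaves below a selected gate $g$ probability at least $m_g(e_i)/\lambda$.

The gates of the frontier for $i$ have disjoint sets of leaves. By (3) and Lemma B.2, we can therefore couple $\mu_{i-1}$ and $\mu_i$ so that both leaves lie below the same frontier gate with probability at least $1-\varepsilon_{i-1}-\varepsilon_i-3\delta$.

Join these couplings into a Markov chain. The failure probabilities sum to at most $2(n+1)\delta+3n\delta<1$. Hence there are leaves $\ell_0,\dots,\ell_n$ such that, for each $i\in[n]$, the leaves $\ell_{i-1}$ and $\ell_i$ have a common ancestor $g_i$ marked for $i$.

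**Counting marks.** Choose $i$ for which $g_i$ has least depth. Then $g_i$ is an ancestor of all of $\ell_0,\dots,\ell_n$. Indeed, if it is an ancestor of one of $\ell_{k-1}$ and $\ell_k$, then it is an ancestor of $g_k$, and hence of both.

Repeat this argument on the longer of the lists $\ell_0,\dots,\ell_{i-1}$ and $\ell_i,\dots,\ell_n$, until one entry remains. Each repetition keeps at least half of the list and uses a new index. The final leaf therefore has ancestors marked for at least $\log(n+1)$ indices, contradicting the choice of instance. ∎

## C Proof of Theorem 3.4

We apply the depth-reduction method of Hyafil (1979) and Valiant et al. (1983). Insert auxiliary nodes into the UTC DAG so that every node has at most two children. There are still $n=O(d^2)$ nodes.

A *run* from a node $s$ is a tree that follows one edge at each decision point and all edges at each observation point. We identify a run with the vector counting its visits to each node. By Theorem 2.1, $\Phi_{\rm Lin}$ is a linear image of the convex hull of the runs from the root. Distinct children of an observation point have no common descendant, so every run has at most $n$ nodes.

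A run *with hole $h$* is a run from which an occurrence of $h$, and everything below it, has been deleted. For each start node, with or without a specified hole, we build a formula that contains all such runs with at most $k$ nodes and lies within the convex hull of all such runs. Let $p(k)$ bound its size without a hole, and let $q(k)$ bound its size with one. For $k<1$, only the empty run can occur.

A run without a hole splits at a centroid $g$. The pieces are a run with hole $g$, the node $g$ itself, and at most two runs without holes. Each of these runs has at most $k/2$ nodes.

For a nonempty run with a hole, let $g$ be the last node on the path to the hole that has at most $k/2$ nodes outside its subtree. Splitting at $g$ gives the node $g$, two possibly empty runs with holes and at most $k/2$ nodes each, and at most one run without a hole.

In both cases there are $O(n)$ choices for $g$ and the edges used there. Any pieces with matching endpoints fit together into a valid run. Take the sum of the formulas for the pieces, and then the hull over the possible choices. This gives
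$$p(k)\le O(n)\big(p(k/2)+q(k/2)\big),\qquad q(k)\le O(n)\big(q(k/2)+p(k)\big).$$
Therefore $p(n)=n^{O(\log n)}=d^{O(\log d)}$. ∎
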